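# A trade-off between isotropy and thresholding error for finite-stencil total variation denoising with interval constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Noo showed that anisotropic total variation (TV) denoising under a uniform interval constraint is solved by thresholding the unconstrained solution, and they left the isotropic case open. We bound how well this sequential solution can work for any discrete TV that sums one convex, positively homogeneous function of pixel differences over all windows with $r+1$ pixels per side, in dimension $d\ge2$. Let $E$ be the worst-case pixelwise error per unit penalty weight. Let $A$ be the anisotropy, the largest deviation from 1 of the window penalty on ramps of unit slope. We prove that $E\ge4(\varepsilon_r-A)$, where $\varepsilon_r=\tan^2(\frac14\arctan\frac1r)$. In two dimensions the threshold $\varepsilon_r$ is exact, and below it the bound is tight up to an absolute constant factor, for every $r$. In each fixed dimension, the least error of an isotropic penalty ($A=0$) has order $r^{-2}$. This order is reached by a local maximum of anisotropic penalties. Among isotropic sums of Euclidean norms of linear filters, a class that contains the usual isotropic TV, the best order is only $r^{-1}$.

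**Keywords:** denoising; total variation; isotropy; interval constraints; thresholding; fused lasso; lower bounds

## 1. Introduction

The total variation (TV) of a continuous image does not depend on the orientation of the image [1]. On a pixel grid, one chooses between two kinds of approximation. Anisotropic TV adds weighted absolute differences of pixel pairs, and its directional bias can be reduced by enlarging the neighborhood [2]. Isotropic TV combines several differences so that all ramps of equal slope receive the same penalty.

Pixel values are often confined to a known interval. Attenuation coefficients in x-ray CT, for instance, cannot be negative. Such constraints can be built into the denoising algorithm [3], but it is simpler to run an unconstrained solver and threshold its output. Xu and Noo [4] proved that this sequential solution is exact for anisotropic TV, with arbitrary neighborhoods and data weights, when all pixels share one interval. They left open whether it works for isotropic TV.

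A counterexample for one formula would say little, because there are many isotropic discretizations and another might do much better. In this work we consider all translation-invariant, convex, positively homogeneous discretizations on windows with $r+1$ pixels per side. We ask how small the worst-case pixelwise error can be at a given anisotropy.

We show that exactness requires an anisotropy of at least $\varepsilon_r\approx1/(16r^2)$, and that any reduction below this value causes a proportional error. In two dimensions, the threshold is exact and the proportionality is optimal up to a constant factor. In particular, no isotropic penalty of this kind admits the sequential solution. Isotropic penalties nevertheless differ greatly. For those built from Euclidean norms of linear filters, the worst-case error is at least one third of the largest change that the denoiser can make to a pixel, and its best order is $1/r$. We construct an isotropic penalty whose error has the optimal order $1/r^2$.

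Sec. 2 defines the problem and draws two consequences from the Karush-Kuhn-Tucker (KKT) conditions. Sec. 3 proves the general lower bound, Sec. 4 treats penalties built from linear filters, and Sec. 5 gives the matching construction. Related work is discussed in Sec. 6, and Sec. 7 concludes. The Appendix works out two cases on the smallest stencil.

## 2. Finite-stencil TV denoising with uniform interval constraints

Fix $d\ge2$ and $r\ge1$, and let $Q=\{0,\dots,r\}^d$. A *potential* is a convex function $\phi:\mathbb R^Q\to[0,\infty)$ that satisfies $\phi(tz)=t\phi(z)$ for $t\ge0$ and is unchanged when a constant is added to all entries of $z$. It is *even* if $\phi(-z)=\phi(z)$. For an image $x$ on a finite box $\Omega\subset\mathbb Z^d$, set

$$R(x)=\sum_{k:\;k+Q\subset\Omega}\phi(x_{k+Q}).$$

We study the problem

$$\min_x\ \sum_i\frac{w_i}{2}(x_i-y_i)^2+\gamma\sum_i\iota_{[l,u]}(x_i)+\eta\sum_i|x_i|+\beta R(x),\tag{1}$$

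where $w_i>0$, $\eta\ge0$, $\beta>0$ and $-\infty\le l<u\le\infty$. The function $\iota_{[l,u]}$ is zero on $[l,u]$ and infinite elsewhere. Taking $\eta=0$ gives TV denoising, and $\eta>0$ gives the fused lasso.

Let $\tilde x$ and $x^*$ be the unique minimizers without the constraint ($\gamma=0$) and with it ($\gamma=1$). The sequential solution is $T\tilde x$, where $(Tx)_i=\operatorname{median}\{x_i,l,u\}$. With $w_{\min}=\min_iw_i$, the *thresholding error* of $\phi$ is

$$E(\phi)=\sup\ \frac{w_{\min}}{\beta}\,\|x^*-T\tilde x\|_\infty .$$

The supremum runs over all $\Omega,y,w,\eta,\beta,l,u$. We write $E_+(\phi)$ when only the interval $[0,\infty)$ is allowed. All our lower bounds use only $w_i=1$ and $\eta=0$.

The response to a ramp with gradient $\xi\in\mathbb R^d$ and the *anisotropy* are

$$\psi(\xi)=\phi\big((\xi\cdot q)_{q\in Q}\big),\qquad A(\phi)=\max_{|\xi|=1}|\psi(\xi)-1|,$$

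where $|\cdot|$ is the Euclidean norm. If a smooth image $X$ is sampled with spacing $h\to0$, then $h^{d-1}R$ tends to $\int\psi(\nabla X)$. We therefore call $\phi$ *isotropic* if $A(\phi)=0$. The usual example is the forward-difference potential

$$\phi_{\rm fd}(z)=\Big(\sum_{k=1}^d(z_{e_k}-z_0)^2\Big)^{1/2},\tag{2}$$

where $e_1,\dots,e_d$ are the coordinate vectors. The upwind TV of [5] is an isotropic example with $r=2$ that is not even.

The subdifferential $\partial R(x)$ is bounded uniformly in $x$. It does not change when $x$ is multiplied by a positive number or shifted by a constant. We write $\mathbf 1_S$ for the indicator image of a set $S$, and $\mathbf 1_i$ for that of a single pixel.

The proof in [4] rests on the inclusion $\partial R(x)\subset\partial R(Tx)$. Our first lemma shows that a small error forces an approximate form of this inclusion.

**Lemma 1.** *Fix $\Omega$ and $[l,u]$, and let $w_i=1$, $\eta=0$. Suppose that $\|x^*-T\tilde x\|_\infty\le\beta B$ for all $y$ and $\beta$. If $p\in\partial R(x)$ and $l<x_i<u$, then some $p'\in\partial R(Tx)$ satisfies $|p_i-p_i'|\le B$.*

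*Proof.* Take $y=x+\beta p$, so that $\tilde x=x$. The KKT conditions for the constrained solution $x^\beta$ can be written as

$$x^\beta=T\big(x+\beta(p-p^\beta)\big),\qquad p^\beta\in\partial R(x^\beta).$$

The vectors $p^\beta$ are bounded, so $x^\beta\to Tx$ as $\beta\downarrow0$. For small $\beta$, thresholding does not act at pixel $i$, and $x_i^\beta-x_i=\beta(p_i-p_i^\beta)$. Hence $|p_i-p_i^\beta|\le B$. Since the graph of $\partial R$ is closed, any limit point $p'$ of $p^\beta$ has the required properties. ∎

The second lemma supplies our upper bounds. An *anisotropic TV* is a function $R_0(x)=\sum_{\{i,j\}}b_{ij}|x_i-x_j|$ with $b_{ij}=b_{ji}\ge0$. We allow $R_0=0$.

**Lemma 2.** *Suppose that some anisotropic TV $R_0$ satisfies*

$$\partial R(x)\subset\partial R_0(x)+[-\delta,\delta]^\Omega\quad\text{for all }x.\tag{3}$$

*Then $\|x^*-T\tilde x\|_\infty\le2\beta\delta/w_{\min}$ for all choices of the parameters in (1).*

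*Proof.* By (3), the optimality conditions take the form

$$w_i(\tilde x_i-y_i)+\eta\tilde s_i+\beta\sum_jb_{ij}\tilde t_{ij}+\beta\tilde\kappa_i=0,\tag{4a}$$

$$w_i(x_i^*-y_i)+\eta s_i^*+\beta\sum_jb_{ij}t^*_{ij}+\beta\kappa_i^*+\mu_i=0.\tag{4b}$$

Here $s_i$ and $t_{ij}=-t_{ji}$ are subgradients of the absolute value at $x_i$ and at $x_i-x_j$, for the respective solution. Also $|\tilde\kappa_i|,|\kappa_i^*|\le\delta$, and $\mu_i\ge0$ whenever $x_i^*>l$.

Put $\hat x=T\tilde x$. Because $T$ preserves order, $\tilde t_{ij}$ is also a subgradient of the absolute value at $\hat x_i-\hat x_j$, as observed in [4].

Suppose that $\Delta=\max_i(x_i^*-\hat x_i)$ is positive, and let $S$ be the set where it is attained. For $i\in S$ we have $l\le\hat x_i<x_i^*\le u$. Thus $\mu_i\ge0$ and $\tilde x_i\le\hat x_i$, which gives $x_i^*-\tilde x_i\ge\Delta$ and $s_i^*\ge\tilde s_i$. For $i\in S$ and $j\notin S$ we have $x_i^*-x_j^*>\hat x_i-\hat x_j$, so $t_{ij}^*\ge\tilde t_{ij}$.

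Subtract (4a) from (4b) and sum over $S$. Pairs inside $S$ cancel, leaving $w_{\min}\Delta|S|\le2\beta\delta|S|$. The same argument with the inequalities reversed bounds $\max_i(\hat x_i-x_i^*)$. ∎

## 3. A lower bound for all finite-stencil penalties

Define

$$\theta=\arctan\frac1r,\qquad\varepsilon_r=\tan^2\frac\theta4=\frac{1-\cos(\theta/2)}{1+\cos(\theta/2)}.$$

Since $\theta\ge\pi/(4r)$, we have $\varepsilon_r\ge1/(26r^2)$. Also $16r^2\varepsilon_r\to1$ as $r\to\infty$.

**Theorem 1.** *For all $d\ge2$ and $r\ge1$, every potential satisfies*

$$E(\phi)\ge4\big(\varepsilon_r-A(\phi)\big).$$

*If $\phi$ is even, then also $E_+(\phi)\ge2\big(\varepsilon_r-A(\phi)\big)$.*

We first show that a subgradient entry is nearly determined by which neighbors are brighter than the pixel. We then compare two bent ramps whose pixels are locally ordered in the same way.

*Proof.* Write $E=E(\phi)$ and $A=A(\phi)$.

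*Step 1: images with the same ordering.* Suppose that two images $x,x'$ on $\Omega$ and a pixel $i$ satisfy

$$\operatorname{sign}(x_j-x_i)=\operatorname{sign}(x_j'-x_i')\ne0\quad\text{for all }j\ne i.$$

We claim that

$$|p_i-p_i'|\le2E\quad\text{for all }p\in\partial R(x),\ p'\in\partial R(x').\tag{5}$$

Let $S=\{j:x_j>x_i\}$. Choose $\lambda\in(0,1)$ at which the convex function $\lambda\mapsto R(\mathbf 1_S+\lambda\mathbf 1_i)$ is differentiable, and call its derivative $D$. Every subgradient of $R$ at $\mathbf 1_S+\lambda\mathbf 1_i$ has $i$th entry $D$.

For small $h>0$, thresholding $x$ to $[x_i-\lambda h,\ x_i+(1-\lambda)h]$ gives a constant plus $h(\mathbf 1_S+\lambda\mathbf 1_i)$. Lemma 1 yields $|p_i-D|\le E$. In the same way $|p_i'-D|\le E$, which proves (5).

*Step 2: two bent ramps.* Fix $0<s_1<s_2<1/r$. If $d>2$, choose $\zeta\in\mathbb R^{d-2}$ with rationally independent entries and $r\|\zeta\|_1<\min\{s_1,1-rs_2\}$. This vector only breaks ties, and it is omitted when $d=2$. On $\mathbb Z^d$, consider

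$$x_j=j_1+f(j_2)+\zeta\cdot(j_3,\dots,j_d),\qquad f(t)=\begin{cases}s^-t,&t\le0,\\ s^+t,&t\ge0.\end{cases}\tag{6}$$

The first image has $(s^-,s^+)=(s_1,s_2)$, and the second has $(s^-,s^+)=(s_2,s_1)$.

For $0<\|v\|_\infty\le r$, either image satisfies

$$x_{i+v}-x_i=v_1+\bar sv_2+\zeta\cdot(v_3,\dots,v_d)$$

for some $\bar s\in[s_1,s_2]$. This difference has the sign of $v_1$ if $v_1\ne0$, and the sign of $v_2$ if $v_1=0\ne v_2$. Otherwise it equals the last term, which is nonzero. Hence (5) applies to the two images at every pixel $i$, with $\Omega=i+\{-r,\dots,r\}^d$.

Choose subgradients $G(z)\in\partial\phi(z)$ that depend on $z$ only up to an additive constant. Invariance under constants gives $\sum_qG_q(z)=0$. The number

$$p_i=\sum_{q\in Q}G_q(x_{i-q+Q})$$

is the $i$th entry of a subgradient of $R$ on the box just specified.

Up to a constant, a window $x_{k+Q}$ of (6) depends only on $k_2$. We may therefore define

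$$H_b(n)=\sum_{q:\,q_2=b}G_q(x_{k+Q}),\qquad k_2=n,\quad 0\le b\le r.$$

Then $\sum_bH_b(n)=0$, and $p_i=p(i_2)$ with $p(n)=\sum_bH_b(n-b)$. Windows with $k_2\le-r$ or $k_2\ge0$ see a straight ramp. Call the corresponding constant values $H_b^-$ and $H_b^+$. Counting terms gives

$$\sum_{|n|<r}p(n)=\sum_{b=0}^r\Big(bH_b^-+(r-b)H_b^++\sum_{n=1-r}^{-1}H_b(n)\Big)=J(s^-)-J(s^+),\tag{7}$$

where $J(s)=\sum_qq_2G_q(z^s)$ and $z^s$ is the ramp with gradient $(1,s,\zeta)$.

The sums (7) for the two images are opposite, and each has $2r-1$ terms. Applying (5) term by term, we obtain

$$J(s_2)-J(s_1)\le(2r-1)E.\tag{8}$$

*Step 3: comparison with the Euclidean norm.* By its definition, $J(s)$ is a subgradient of the convex function $g(s)=\psi(1,s,\zeta)$. Thus, for $s_1<s_0<s_2$, (8) implies

$$\frac{g(s_2)-g(s_0)}{s_2-s_0}-\frac{g(s_0)-g(s_1)}{s_0-s_1}\le(2r-1)E.$$

By continuity, this remains true for $\zeta=0$, $s_1=0$ and $s_2=1/r=\tan\theta$. Take $s_0=\tan(\theta/2)$ and put $c=\cos(\theta/2)$. Then $s_2-s_0=s_0/\cos\theta$, and

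$$g(0)\ge1-A,\qquad g(s_2)\ge\frac{1-A}{\cos\theta},\qquad g(s_0)\le\frac{1+A}{c}.$$

Using $1+\cos\theta=2c^2$, we find

$$(2r-1)E\ge\frac{2(1-A)-2c(1+A)}{s_0}=\frac{2(1+c)}{s_0}(\varepsilon_r-A).$$

Finally, $s_0\le1/(2r)$ and $c\ge1-1/(8r^2)$, so $2(1+c)/s_0\ge4(2r-1)$. This proves the first claim when $A\le\varepsilon_r$. Otherwise the claim is trivial.

For the second claim, note that when $\eta=0$, shifting $y,l,u$ by a constant shifts both solutions by that constant. Hence Lemma 1 holds with $B=E_+(\phi)$ for every interval $[l,\infty)$. If $\phi$ is even, it also holds for every interval $(-\infty,u]$. Thresholding to $[l,u]$ is the composition of these two operations. Applying Lemma 1 twice, we can repeat the proof with $2E_+(\phi)$ in place of $E$. ∎

## 4. Denoising with isotropic penalties built from linear filters

Call a potential *additive* if

$$\phi(z)=\int|a\cdot z|\,d\nu(a),$$

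where $\nu$ is a nonnegative measure on $\{a\in\mathbb R^Q:\sum_qa_q=0\}$ and

$$L=\int\|a\|_1\,d\nu(a)=\sum_{q\in Q}\phi(\mathbf 1_q)$$

is finite. For a standard Gaussian vector $Z$ we have $|b|=\sqrt{\pi/2}\,\mathbb E|Z\cdot b|$. Hence every finite sum $\sum_k|B_kz|$, with matrices $B_k$ that annihilate constants, is additive. This covers forward, centered and Sobel differences, and averages of them.

Every entry of a subgradient of $R$ is at most $L$ in absolute value. So when $w_i=1$ and $\eta=0$, unconstrained denoising changes no pixel by more than $\beta L$.

**Theorem 2.** *Every additive isotropic potential satisfies*

$$\frac{2}{3r}\le\frac L3\le E_+(\phi)\le E(\phi)\le2L.$$

*For each $d\ge2$ and $r\ge1$, some potential of the form $|Bz|$ is isotropic and has $L=(d+\sqrt d)/r$.*

*Proof.* The last inequality is Lemma 2 with $R_0=0$. The first follows from

$$1=\psi(e_1)=\phi\big((q_1-r/2)_q\big)\le rL/2.$$

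For the example, replace each difference in (2) by $(z_{re_k}-z_0)/r$.

It remains to show that $E_+(\phi)\ge L/3$. The filters $a$ supported on a given pair $\{q,q'\}$ contribute a term $b|\xi\cdot(q-q')|$ to $\psi$, and the rest of $\psi$ is convex. The function $\psi(\xi)=|\xi|$ is differentiable at nonzero vectors orthogonal to $q-q'$, so $b=0$. Thus $\nu$-almost every nonzero filter has at least three nonzero entries.

Let $\Omega=i+\{-r,\dots,r\}^d$, and let $\sigma$ be a uniformly random numbering of the pixels other than $i$. For $M>1$, set

$$x_i=1,\qquad x_j=-M^{\sigma(j)}\quad(j\ne i).$$

Thresholding to $[0,\infty)$ gives $\mathbf 1_i$. By homogeneity, every subgradient at $\mathbf 1_i$ has $i$th entry $R(\mathbf 1_i)=L$. One subgradient at $x$ has $i$th entry

$$p_i=\int\sum_qa_q\operatorname{sign}(a\cdot x_{i-q+Q})\,d\nu(a),$$

and Lemma 1 gives $E_+(\phi)\ge L-p_i$.

Fix $a$ and $q$ with $a_q\ne0$. Among the other elements of the support of $a$, let $q'$ be the one for which $\sigma(i-q+q')$ is largest. It is uniformly distributed over those elements. For large $M$, the $q$th summand equals $-|a_q|$ if $a_q$ and $a_{q'}$ have the same sign, and $|a_q|$ otherwise.

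The larger of the two sign classes of $a$ has $k\ge2$ elements, and their absolute values sum to $\|a\|_1/2$. For $q$ in this class, the signs agree with probability at least $(k-1)/(2k-1)\ge1/3$. The limiting expectation of the integrand is therefore at most

$$\|a\|_1-2\cdot\frac13\cdot\frac{\|a\|_1}{2}=\frac23\|a\|_1 .$$

By dominated convergence, $\lim_{M\to\infty}\mathbb Ep_i\le2L/3$. Hence $E_+(\phi)\ge L/3$. ∎

## 5. Denoising with a maximum of anisotropic penalties

Theorem 2 shows that additive isotropic potentials miss the bound of Theorem 1 by a factor of order $r$. We now show that other potentials attain it up to a constant.

**Theorem 3.**

*(a) For each $d\ge2$ there is a constant $C_d$ such that, for every $r\ge1$, some even isotropic potential has $E(\phi)\le C_d/r^2$.*

*(b) Let $d=2$. There is an absolute constant $C$ such that, for every $r\ge1$ and $0\le\varepsilon\le\varepsilon_r$, some even potential has $A(\phi)\le\varepsilon$ and $E(\phi)\le C(\varepsilon_r-\varepsilon)$. Together with Theorem 1, this gives*

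$$4(\varepsilon_r-\varepsilon)\ \le\ \inf_{A(\phi)\le\varepsilon}E(\phi)\ \le\ C(\varepsilon_r-\varepsilon).$$

We start from an anisotropic TV that uses many directions. For each unit vector $n$, we remove the weight on a thin band of directions nearly orthogonal to $n$. The remaining penalty responds most strongly to ramps in direction $n$, so the maximum over $n$ is exactly isotropic. The band carries only a fraction $O(1/r)$ of the weight, which makes $\delta$ in Lemma 2 small.

*Proof of (a).* Put $m=\lceil r/2\rceil$. We may assume that $m$ exceeds a constant depending only on $d$. For the finitely many remaining $r$, use (2), which satisfies (3) with $R_0=0$ and $\delta=d+\sqrt d$.

*Step 1: the potential.* For $v\in\mathbb Z^d$ with $0<\|v\|_\infty\le r$, define

$$D_v(z)=\frac1{P_v}\sum_{q:\;q,\,q+v\in Q}|z_{q+v}-z_q|,\qquad P_v=\prod_{k=1}^d(r+1-|v_k|).$$

On a ramp with gradient $\xi$, $D_v$ equals $|\xi\cdot v|$. Let $V=\{v\in\mathbb Z^d:\|v\|_\infty=m\}$. For $v\in V$ we have $P_v\ge2^{-d}(r+1)^d$.

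Let $U$ be uniform on the unit sphere, and put $\rho=\|U\|_\infty/m$. Round each non-integer coordinate of $U/\rho$ randomly to one of the two adjacent integers, preserving its mean. The result $W$ lies in $V$, and $\tilde U=\rho W$ satisfies

$$\mathbb E[\tilde U\mid U]=U,\qquad|\tilde U-U|\le\omega:=\frac{\sqrt{d-1}}{m}.\tag{9}$$

Set $\tau=3(d-1)/m$. For large $m$ we have $\arcsin\omega<\tau<\pi/2$. For a unit vector $n$, let $K_n$ be the indicator of the event $|n\cdot U|\ge\sin\tau$. The number $N=\mathbb E[\,|n\cdot U|K_n]$ is positive and does not depend on $n$. Define the deterministic weights

$$c_v=\frac{\mathbb E[\rho\,\mathbf 1_{\{W=v\}}]}{N},\qquad c_v^n=\frac{\mathbb E[\rho\,\mathbf 1_{\{W=v\}}K_n]}{N}\qquad(v\in V).$$

They satisfy $0\le c_v^n\le c_v$, and $c^n_v$ is continuous in $n$. Our potential is

$$\phi_{\rm iso}(z)=\max_{|n|=1}\ \sum_{v\in V}c_v^nD_v(z).\tag{10}$$

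It is convex, even, positively homogeneous and invariant under constants.

*Step 2: isotropy.* The ramp response of the $n$th penalty in (10) is

$$\psi_n(\xi)=\frac{\mathbb E[\,|\xi\cdot\tilde U|K_n]}{N}.$$

It suffices to show that $\psi_n(\xi)\le1$ for all unit vectors $\xi$, with equality at $\xi=n$. By evenness, we may assume that the angle $\alpha$ between $\xi$ and $n$ lies in $[0,\pi/2]$.

We first study $h(\alpha)=\mathbb E[\,|\xi\cdot U|K_n]$, which omits the rounding. Project $U$ onto a plane containing $n$ and $\xi$. The length $s$ of the projection is independent of its angle $\chi$ from $n$, and $\chi$ is uniform. Put $t=\arcsin\min\{1,(\sin\tau)/s\}$, so that $t\ge\tau$. Given $s$, the expectation is

$$\frac s\pi\int_{-\pi/2+t}^{\pi/2-t}|\cos(\chi-\alpha)|\,d\chi=\frac{2s}{\pi}\begin{cases}\cos t\cos\alpha,&\alpha\le t,\\ 1-\sin t\sin\alpha,&\alpha\ge t.\end{cases}$$

Hence $h$ is non-increasing on $[0,\pi/2]$, and $h(\alpha)=N\cos\alpha$ for $\alpha\le\tau$.

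Let $\alpha_0=\tau-\arcsin\omega$, and suppose first that $\alpha\le\alpha_0$. When $K_n=1$, the angle between $\xi$ and $\operatorname{sign}(n\cdot U)\tilde U$ is at most

$$\alpha+(\pi/2-\tau)+\arcsin\omega\le\pi/2.$$

Given such a $U$, the variable $\xi\cdot\tilde U$ therefore cannot take both signs, and (9) gives $\mathbb E[\,|\xi\cdot\tilde U|\mid U]=|\xi\cdot U|$. Thus $\psi_n(\xi)=\cos\alpha\le1$, and in particular $\psi_n(n)=1$.

Now suppose that $\alpha\ge\alpha_0$. By (9) and convexity of the absolute value,

$$\mathbb E[\,|\xi\cdot\tilde U|\mid U]\le\tfrac12|\xi\cdot U+\omega|+\tfrac12|\xi\cdot U-\omega|=|\xi\cdot U|+(\omega-|\xi\cdot U|)_+ .$$

Since $h(\alpha)\le N\cos\alpha_0$, it follows that

$$\psi_n(\xi)\le\cos\alpha_0+\frac{\mathbb E(\omega-|U_1|)_+}{N}.\tag{11}$$

The right side depends only on $m$ and $d$. The coordinate $U_1$ has density $f_0(1-s^2)^{(d-3)/2}$ on $(-1,1)$, where $f_0>0$ depends only on $d$. As $m\to\infty$, we have $N\to\mathbb E|U_1|=2f_0/(d-1)$. Therefore

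$$m^2\,\frac{\mathbb E(\omega-|U_1|)_+}{N}\to\frac{(d-1)^2}{2},\qquad m^2(1-\cos\alpha_0)\to\frac{\big(3(d-1)-\sqrt{d-1}\big)^2}{2}\ge2(d-1)^2 .$$

So the right side of (11) is below 1 for large $m$. This proves that $A(\phi_{\rm iso})=0$.

*Step 3: the thresholding error.* Since $\rho\le1/m$,

$$\sum_v(c_v-c_v^n)\le\frac{\mathbb P(|U_1|<\sin\tau)}{mN}\le\frac{4(d-1)^2}{m^2}\tag{12}$$

for large $m$. Indeed, $m^2$ times the middle expression tends to $3(d-1)^2$.

We use the following chain rule [6, Theorem D.4.3.1]. Let $F$ be finite, convex and non-decreasing in each argument, and let the $D_v$ be finite and convex. Then every subgradient of $F((D_v(z))_v)$ has the form $\sum_vc_v'g_v$, where $c'$ is a subgradient of $F$ at $(D_v(z))_v$ and $g_v\in\partial D_v(z)$.

In (10), $F$ is the support function of the compact convex hull of the vectors $c^n$, so $c'$ belongs to that hull. In particular $c_v'\le c_v$, and (12) holds with $c'$ in place of $c^n$.

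Replacing $c'$ by $c$ gives a subgradient of the fixed potential $\sum_vc_vD_v$, whose sum over windows is an anisotropic TV $R_0$. Each entry of $g_v$ has absolute value at most $2/P_v\le2^{d+1}/(r+1)^d$, and each pixel lies in at most $(r+1)^d$ windows. Thus (3) holds on every box, with

$$\delta=\frac{2^{d+3}(d-1)^2}{m^2}.$$

Lemma 2 and $m\ge r/2$ prove (a). For every $r$, the potential obtained satisfies (3) with $2\delta\le C_d/r^2$.

*Proof of (b).* Consecutive directions among the vectors $v\in\mathbb Z^2$ with $\|v\|_\infty=r$ differ by an angle of at most $\theta$. Circumscribe about the circle of radius $1-\varepsilon_r$ the polygon with edges in all these directions. Its support function on unit vectors lies between $1-\varepsilon_r$ and

$$\frac{1-\varepsilon_r}{\cos(\theta/2)}=1+\varepsilon_r .$$

A centrally symmetric polygon is a sum of segments parallel to its edges. Hence this support function equals $\sum_vb_v|\xi\cdot v|$ for some $b_v\ge0$. The potential $\phi_{\rm a}=\sum_vb_vD_v$ defines an anisotropic TV and has $A(\phi_{\rm a})\le\varepsilon_r$.

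Let $\phi_{\rm iso}$ denote the potential supplied by (a), and set

$$\phi=(1-\lambda)\phi_{\rm a}+\lambda\phi_{\rm iso},\qquad\lambda=1-\varepsilon/\varepsilon_r .$$

Then $A(\phi)\le(1-\lambda)\varepsilon_r=\varepsilon$. A nonnegative combination of anisotropic TVs is an anisotropic TV, so $\phi$ satisfies (3) with $\lambda\delta$ in place of $\delta$. Lemma 2 and $\varepsilon_r\ge1/(26r^2)$ give

$$E(\phi)\le\lambda C_2/r^2\le26\,C_2(\varepsilon_r-\varepsilon).\qquad∎$$

## 6. Discussion

The closest earlier results concern exactness. Yu [7] gave a subdifferential inclusion under which the proximal map of a sum is a composition of proximal maps. Pustelnik and Condat [8] obtained such a decomposition for penalties on graphs. For convex penalties with a discrete coarea formula, exact thresholding follows from the decomposition of the problem into level sets [9, 10]. That decomposition also covers a fused lasso whose interval does not contain zero, so we claim no novelty for the case $\delta=0$ of Lemma 2. The proof of that lemma combines the observation of [4] with a standard maximum principle argument.

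It is also known that finite-stencil coarea penalties have polyhedral, and hence anisotropic, continuum limits; see Chambolle, Giacomini and Lussardi [11]. Chambolle and Kreutz [12] proved this for periodic pairwise interactions of finite range. Theorem 1 assumes no coarea formula, and it measures the error that remains when the limit is not polyhedral. Kirisits, Scherzer and Setterqvist [13] showed that a different property of graph TV, the simultaneous minimization of separable convex functions, fails for the discrete isotropic TV.

The weights $c_v$ and the polygon in Sec. 5 follow the Cauchy-Crofton idea of Boykov and Kolmogorov [2]. The added step is to remove a band of directions and maximize over its position. This gives exact isotropy at a fixed stencil size while changing each subgradient entry by only $O(r^{-2})$.

Our setting has limits. It excludes weights that vary with position, which can reduce the anisotropy of the continuum limit without enlarging the stencil [12]. It also excludes penalties defined through a global auxiliary minimization, such as that of Condat [14]. The error $E$ is a worst case over images and pixels, and our test images have high contrast relative to $\beta$. The constants in Theorem 3 have not been optimized, and we make no practical claim for (10) on small stencils.

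## 7. Conclusions

We have quantified how far the sequential solution extends toward isotropy for translation-invariant, convex, positively homogeneous penalties on a finite stencil. In two dimensions, some such penalty with anisotropy at most $\varepsilon$ admits the sequential solution if and only if $\varepsilon\ge\varepsilon_r$. Below this threshold, the least worst-case pixel error per unit penalty weight is proportional to $\varepsilon_r-\varepsilon$, up to absolute constants. In every fixed dimension $d\ge2$, the least error of an isotropic penalty has order $r^{-2}$, against $r^{-1}$ for additive isotropic penalties. We have not determined the exact threshold for $d\ge3$, nor the optimal order of the root-mean-square error.

## Appendix

### Examples

Both examples take $d=2$ and $r=1$.

**Example (i).** The polygon in Sec. 5 is a regular octagon, and

$$\phi_{\rm a}=(1-\varepsilon_1)(\sqrt2-1)\Big[D_{(1,0)}+D_{(0,1)}+\frac{D_{(1,1)}+D_{(1,-1)}}{\sqrt2}\Big].$$

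This is the familiar eight-neighbor TV with inverse-distance weights. Its anisotropy is $\varepsilon_1=\tan^2(\pi/16)\approx3.96\%$. By Theorem 1, no potential on $2\times2$ windows, pairwise or not, has smaller anisotropy and still admits the sequential solution. The corresponding limits for $3\times3$ and $4\times4$ windows are about $1.36\%$ and $0.65\%$.

**Example (ii).** For the forward-difference potential (2), $L=2+\sqrt2$, and a specific ordering improves on the random one in Sec. 4. On a $3\times3$ image centered at the origin, set

$$x_{(0,0)}=1,\qquad x_{(1,0)}=x_{(-1,1)}=x_{(1,-1)}=-M^2,$$

and give all other pixels the value $-M$. Three terms of $R$ involve the central pixel. As $M\to\infty$, their derivatives with respect to that pixel tend to $1$, $0$ and $0$. After thresholding to $[0,\infty)$, they equal $\sqrt2$, $1$ and $1$. Lemma 1 gives $E_+(\phi_{\rm fd})\ge1+\sqrt2$. With unit weights and $\eta=0$, the sequential solution can thus be wrong by more than $2.4\beta$ at a pixel, although unconstrained denoising moves no pixel by more than $3.42\beta$.
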